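# A Short Convergence Proof for Two-Timescale Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a firm learns a long-term and a short-term decision rule together, each update changes the signal on which the other rule is trained. Cho, Stoll, Sun, Lin, and Biller (2026) prove that exact exponentiated-gradient updates with synchronized learning rates still have an average optimality gap of $O(T^{-1/2})$ over $T$ periods. Their proof estimates how far the signals move within a period. We give a short, self-contained proof that needs no such estimate. Every update of either policy weakly increases every action value, so each signal can be compared with its value at the start of the period. The proof consists of one linear identity, the nonnegativity of relative entropy, and a telescoping sum. It recovers the theorem under the original assumptions and with the same initialization constant. It also gives an $O(1/T)$ gap for any two fixed learning rates, without synchronization, and removes the logarithm from the authors' $O(\log T/T)$ bound under market sharpness.

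## 1 Introduction

A retailer orders stock once per period and sets prices many times before the next order. The value of an order depends on the pricing rule, and the value of a price depends on the ordering rule. If both rules are learned, each is trained against a moving target.

Cho et al. (2026) model this situation as two-timescale hierarchical reinforcement learning (HRL). They analyze a population version of proximal policy optimization (PPO) in which each period contains $M$ short-term updates followed by one long-term update. Their main theorem bounds the average optimality gap by $(C_0+C_1)/\sqrt T$.

The difficulty is that the gap is expressed through the advantages of one policy pair at both decision layers. The updates in a period use $M+1$ successive pairs, each at one layer only. Cho et al. reconcile these pairs by perturbation. They bound the movement of the short-term policy, prove that the advantage is Lipschitz in that policy, cancel first-order terms by synchronizing the learning rates, and estimate the residual.

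We show that only the sign of the discrepancy matters. The two layers share an objective, and an update at either layer improves the values at both. Replacing every action value in a period by its starting value therefore preserves the inequality that the proof needs. This observation takes the place of the whole perturbation argument.

## 2 Related Literature and Contributions

Three lines of work bear on the proof. We describe what we take from each and then state what is added.

**Two-timescale HRL.** The model, the updates, the assumptions, and the two target theorems are due to Cho et al. (2026). We know of no other proof of those theorems. None of their intermediate results is used here.

**Natural policy gradient.** Our tools come from the single-policy theory. Policy improvement goes back to Howard (1960), and we use the performance-difference identity of Kakade and Langford (2002). Even-Dar et al. (2009) analyze a Markov decision process by running an experts algorithm at each state. The closest argument to ours is that of Agarwal et al. (2021, Section 5.3). They bound the normalizer of the exponentiated update by the resulting value improvement and telescope to obtain an $O(1/T)$ rate. Steps 1 and 3 of our proof follow their idea. Xiao (2022) extends that rate to policy mirror descent, Barua and Khodadadian (2026) give a finite-horizon version, and Khodadadian et al. (2021, Lemma A.1) record the monotonicity of action values. These results update all states from one policy evaluation, so they do not cover the alternating scheme.

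**Partial policy updates.** Lan et al. (2023) show that values improve at all states when mirror descent updates only one state. Their convergence proof averages over a random choice of that state, which brings the advantages of a single policy at all relevant states into one inequality. A fixed alternation offers no such average. Su et al. (2023) treat cyclic orders for a different update, based on the sign of the advantage.

Our contributions are as follows.

- **A shorter proof.** We handle the alternation by comparing each update with the two endpoints of its period (Step 2 of Section S1). This proves Theorem 1 of Cho et al. without Hoeffding's lemma, movement bounds, Lipschitz estimates, or residual terms.
- **Stronger conclusions from the same inequality.** The bound holds for arbitrary constant learning rates and for the last iterate, with explicit constants. One summation by parts then gives their Theorem 2 without its logarithm.

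Sections 3 and 4 define the model and the updates. Section 5 states the results, and Section 6 compares the two proofs. The complete proofs are in the Supplementary Material below.

## 3 Problem Setup

### 3.1 Two-timescale Decision Process

Period $\tau$ starts in a state $x_\tau\in\mathcal X$. The firm draws a long-term action $u_\tau\sim\pi(\cdot\mid x_\tau)$ and pays $c(x_\tau,u_\tau)$. A within-period state $s_{\tau,0}\sim P_{\mathrm{init}}(\cdot\mid x_\tau,u_\tau)$ in $\mathcal S$ is then drawn.

For $k=0,\dots,K-1$, the firm draws a short-term action $a_{\tau,k}\sim\phi(\cdot\mid s_{\tau,k},u_\tau,k)$, earns $r_k(s_{\tau,k},a_{\tau,k},u_\tau)$, and moves to $s_{\tau,k+1}\sim P_{\mathrm f,k}(\cdot\mid s_{\tau,k},a_{\tau,k},u_\tau)$. The next period starts at $x_{\tau+1}\sim P_{\mathrm s}(\cdot\mid s_{\tau,K},u_\tau)$.

### 3.2 Performance Objective

For a discount factor $\Gamma\in(0,1)$ and $x_0\sim\rho_0$, both policies seek to maximize

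$$
\mathcal L(\pi,\phi)=\mathbb E\left[\sum_{\tau\ge0}\Gamma^\tau\left\{\sum_{k=0}^{K-1}r_k(s_{\tau,k},a_{\tau,k},u_\tau)-c(x_\tau,u_\tau)\right\}\right].
$$

## 4 Methodology

### 4.1 Values at Decision Nodes

We use one notation for both layers. A *node* $z$ is either a long-term state $x$ or a triple $(s,u,k)$ with $0\le k<K$. A pair $p=(\pi,\phi)$ assigns an action distribution $p(\cdot\mid z)$ to each node. Set $r(x,u)=-c(x,u)$ and $r((s,u,k),a)=r_k(s,a,u)$. Define transition weights that carry the discount at the end of a period:

$$
\begin{aligned}
P\big((s,u,0)\mid x,u\big)&=P_{\mathrm{init}}(s\mid x,u),\\
P\big((s',u,k+1)\mid (s,u,k),a\big)&=P_{\mathrm f,k}(s'\mid s,a,u),\qquad k<K-1,\\
P\big(x'\mid (s,u,K-1),a\big)&=\Gamma\sum_{s'}P_{\mathrm f,K-1}(s'\mid s,a,u)\,P_{\mathrm s}(x'\mid s',u).
\end{aligned}
$$

All other weights are zero. For a function $f(z,a)$, write $(pf)(z)=\sum_a p(a\mid z)f(z,a)$, and let $P_p(z,z')=\sum_a p(a\mid z)P(z'\mid z,a)$. The discounted visit matrix, value, and action value are

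$$
N_p=\sum_{j\ge0}P_p^j,\qquad V^p=N_p(pr),\qquad Q^p(z,a)=r(z,a)+\sum_{z'}P(z'\mid z,a)V^p(z').
$$

Thus $pQ^p=V^p$ and $\mathcal L(p)=\rho_0^\top V^p$, where $\rho_0$ is zero on short-term nodes. At a short-term node, $V^p$ is the expected remaining reward in the period plus $\Gamma$ times the expected value of the next long-term state. Hence $A^p=Q^p-V^p$ coincides with the long-term and short-term advantages of Cho et al. on the respective nodes.

### 4.2 Two-timescale Policy Updates

An *update* of one layer with step $\beta>0$ replaces the current pair $p$ by $p^+$, where

$$
p^+(a\mid z)=\frac{p(a\mid z)\exp\{\beta A^p(z,a)\}}{\sum_b p(b\mid z)\exp\{\beta A^p(z,b)\}}\tag{1}
$$

at every node of that layer. The other layer is unchanged.

Learning period $t$ starts from $p_t=(\pi_t,\phi_t)$. First, $M\ge1$ short-term updates with step $\eta_{\mathrm f,t}$ produce $(\pi_t,\phi_{t+1})$. Then one long-term update with step $\eta_{\mathrm s,t}/(1-\Gamma)$ produces $p_{t+1}$. The advantage is recomputed before every update. This is the sequence analyzed by Cho et al., including the factor $1/(1-\Gamma)$ specified in Step 1 of their Section S1. We drop the index $t$ from constant learning rates.

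## 5 Convergence Analysis

### 5.1 Analytical Objects and Assumptions

We keep the assumptions of Cho et al.

**Assumption 1** (Markov environment). The sets $\mathcal X$ and $\mathcal S$ and all feasible action sets are finite, and the process follows the Markov kernels of Section 3.

**Assumption 2** (Bounded rewards). For some finite $B$, all rewards and costs satisfy $|r_k|\le B$ and $|c|\le B$.

**Assumption 3** (Positive action probabilities). Each iterate gives positive probability to every feasible action.

By (1), Assumption 3 holds as soon as it holds for $p_0$.

Fix an optimal stationary pair $p^*=(\pi^*,\phi^*)$. The optimality gap in period $t$ is

$$
\mathcal G_t=\mathcal L(\pi^*,\phi^*)-\mathcal L(\pi_t,\phi_{t+1}).
$$

Let $w^\top=\rho_0^\top N_{p^*}$, so that $w(z)$ is the expected discounted number of visits to $z$ under $p^*$. Write $\mathrm{KL}_t(z)=D_{\mathrm{KL}}\big(p^*(\cdot\mid z)\,\|\,p_t(\cdot\mid z)\big)$. The policy distance of Cho et al. is $\Phi_t=\Phi_t^{\mathrm s}+\Phi_t^{\mathrm f}$, where

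$$
\Phi^{\mathrm s}_t=(1-\Gamma)\sum_x w(x)\,\mathrm{KL}_t(x),\qquad
\Phi^{\mathrm f}_t=\frac{1-\Gamma}{K}\sum_{s,u,k}w(s,u,k)\,\mathrm{KL}_t(s,u,k).
$$

Both terms are finite and nonnegative. Finally, set

$$
H=\frac{K+1}{1-\Gamma},\qquad D=2BH^2.
$$

The iterates are determined by $p_0$, so $\mathbb E[\mathcal G_t]=\mathcal G_t$. If $p_0$ is random, the bounds below hold conditionally on $p_0$ and can be averaged.

### 5.2 Global Convergence

**Theorem 1** (Global convergence for arbitrary learning rates). *Under Assumptions 1–3, for all constant rates $\eta_{\mathrm s},\eta_{\mathrm f}>0$ and all $T\ge1$,*

$$
\mathcal G_{T-1}\le\frac1T\sum_{t=0}^{T-1}\mathcal G_t\le\frac1T\left\{\frac{\Phi_0^{\mathrm s}}{\eta_{\mathrm s}}+\frac{K\,\Phi_0^{\mathrm f}}{(1-\Gamma)M\eta_{\mathrm f}}+D\right\}.\tag{2}
$$

*In particular, the choice $\eta_{\mathrm s}=T^{-1/2}$ and $M\eta_{\mathrm f}=\{K/(1-\Gamma)\}\eta_{\mathrm s}$ gives*

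$$
\frac1T\sum_{t=0}^{T-1}\mathbb E[\mathcal G_t]\le\frac{\Phi_0}{\sqrt T}+\frac DT\le\frac{C_0+C_1}{\sqrt T},\qquad C_0=\Phi_0,\quad C_1=D.\tag{3}
$$

Inequality (3) is Theorem 1 of Cho et al., with the same $C_0$. Our $C_1$ depends only on $B$, $K$, and $\Gamma$. It does not involve $M$, the transition probabilities, or the numbers of states and actions.

Inequality (2) explains the role of the learning rates. Each layer contributes its initial distance divided by its own update scale. Synchronization makes the two coefficients equal, but convergence does not require it. Any rates that do not depend on $T$ give an $O(1/T)$ gap.

**Remark 1** (Scaling of the Long-term Update). The main text of Cho et al. displays the update without the factor $1/(1-\Gamma)$. Omitting that factor amounts to replacing $\eta_{\mathrm s}$ by $(1-\Gamma)\eta_{\mathrm s}$ in (2). The bound $(C_0+C_1)/\sqrt T$ therefore holds under that convention too, with $C_0=\Phi_0^{\mathrm s}/(1-\Gamma)+\Phi_0^{\mathrm f}$.

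### 5.3 Accelerated Convergence under Market Sharpness

The second result of Cho et al. uses decreasing learning rates. It assumes that distance from the benchmark causes at least a proportional loss.

**Assumption 4** (Market sharpness). For some $\mu>0$ and all $t$, we have $\mathcal L(p^*)-\mathcal L(p_t)\ge\mu\Phi_t$.

**Theorem 2** (Bounded cumulative gap under market sharpness). *Under Assumptions 1–4, take any $t_0>0$ and set $\eta_{\mathrm s,t}=2/\{\mu(t+t_0)\}$ and $M\eta_{\mathrm f,t}=\{K/(1-\Gamma)\}\eta_{\mathrm s,t}$. Then, for all $T\ge1$,*

$$
\mathcal G_{T-1}\le\frac1T\sum_{t=0}^{T-1}\mathcal G_t\le\frac{\mu t_0\Phi_0+2D}{T}.
$$

For $T\ge2$, this implies the bound $C_2\log T/(\mu T)$ in Theorem 2 of Cho et al., with $C_2=\mu(\mu t_0\Phi_0+2D)/\log2$. The offset $t_0$ need not be large. Since the average gap is at least $\mathcal G_0/T$, its order cannot be improved when $\mathcal G_0>0$.

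## 6 Discussion and Conclusion

Table 1 lists the parts of the original proofs and what takes their place.

**Table 1.** Comparison of the proofs.

| Cho et al. (2026), Sections S1 and S2 | This paper |
|---|---|
| Hoeffding's lemma and advantage bounds (preamble, Step 1) | Monotone values, from $D_{\mathrm{KL}}\ge0$ |
| Policy movement bound (preamble, Step 4) | Not needed |
| Lipschitz bound on advantages, by trajectory products, matrix perturbation, and backward induction (Step 2) | Not needed |
| Two-level performance-difference decomposition (Step 3) | The identity (S1) |
| Two drift bounds, synchronization, and residual control (Steps 4 and 5) | The endpoint comparison (S4) |
| Telescoping (Step 6) | Telescoping |
| For Theorem 2, a Lipschitz bound on $\mathcal L$, an induction, summation by parts, and a harmonic sum | Summation by parts |

Like the original theorems, our results concern tabular policies and exact advantages. Sampled PPO-Clip updates need not improve every value, so the relative learning rates may still matter in implementations. Theorem 1 shows that the coupling of the two layers does not by itself make synchronization necessary.

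---

# Supplementary Material

Sections S1 and S2 prove Theorems 1 and 2. Inequalities between vectors or matrices are entrywise.

## S1 Proof of Theorem 1

*Proof.* Let $p$ and $q$ be any policy pairs. Any $K+1$ consecutive transitions cross exactly one period boundary, so the row sums of $P_q^j$ are at most $\Gamma^{\lfloor j/(K+1)\rfloor}$. Hence the series $N_q$ converges to $(I-P_q)^{-1}$, satisfies $N_q\ge I$, and has row sums at most $H$. In particular, $|V^q|\le BH$ and $\sum_z w(z)\le H$.

Multiplying $qQ^p-V^p=qr-(I-P_q)V^p$ by $N_q$ gives the performance-difference identity

$$
V^q-V^p=N_q\,(qQ^p-V^p).\tag{S1}
$$

**Step 1. One update improves all values.** Consider an update $p\to p^+$ of either layer. At an updated node $z$, rule (1) reads

$$
\log\frac{p^+(a\mid z)}{p(a\mid z)}=\beta\,\{Q^p(z,a)-\lambda(z)\},\tag{S2}
$$

where $\lambda(z)$ does not depend on $a$. Relative entropy is nonnegative, so the left side has mean at most zero under $p(\cdot\mid z)$ and at least zero under $p^+(\cdot\mid z)$. Therefore

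$$
V^p(z)\le\lambda(z)\le(p^+Q^p)(z).
$$

At the remaining nodes, $p^+Q^p=pQ^p=V^p$. Thus $p^+Q^p-V^p\ge0$ everywhere. Since $N_{p^+}\ge I$, identity (S1) with $q=p^+$ gives $V^{p^+}\ge p^+Q^p$. Consequently,

$$
V^p\le V^{p^+}\ \text{ at all nodes},\qquad \lambda\le V^{p^+}\ \text{ at updated nodes}.\tag{S3}
$$

Because $P\ge0$, we also have $Q^p\le Q^{p^+}$.

**Step 2. Compare each update with the endpoints of its period.** Write $V_t=V^{p_t}$ and $Q_t=Q^{p_t}$. By Step 1, every update in period $t$ satisfies $Q^p\ge Q_t$ and $\lambda\le V_{t+1}$. Adding (S2) over the updates of node $z$ in that period gives

$$
Q_t(z,a)-V_{t+1}(z)\le\frac1{h_t(z)}\log\frac{p_{t+1}(a\mid z)}{p_t(a\mid z)}.\tag{S4}
$$

Here $h_t(z)$ is the total step at $z$. It equals $\eta_{\mathrm s,t}/(1-\Gamma)$ at long-term nodes and $M\eta_{\mathrm f,t}$ at short-term nodes.

**Step 3. Average and telescope.** Let $g_t=\mathcal L(p^*)-\mathcal L(p_t)$. Identity (S1) with $q=p^*$ gives $g_t=w^\top(p^*Q_t-V_t)$. The mean of the logarithm in (S4) under $p^*(\cdot\mid z)$ is $\mathrm{KL}_t(z)-\mathrm{KL}_{t+1}(z)$. Summing (S4) with weights $w(z)p^*(a\mid z)$ therefore yields

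$$
g_t\le\frac{\Phi_t^{\mathrm s}-\Phi_{t+1}^{\mathrm s}}{\eta_{\mathrm s,t}}+\frac{K(\Phi_t^{\mathrm f}-\Phi_{t+1}^{\mathrm f})}{(1-\Gamma)M\eta_{\mathrm f,t}}+w^\top(V_{t+1}-V_t).\tag{S5}
$$

For constant rates, all three terms telescope over $t=0,\dots,T-1$. Since $\Phi_T^{\mathrm s},\Phi_T^{\mathrm f}\ge0$ and $w^\top(V_T-V_0)\le2BH^2=D$,

$$
\sum_{t=0}^{T-1}g_t\le\frac{\Phi_0^{\mathrm s}}{\eta_{\mathrm s}}+\frac{K\,\Phi_0^{\mathrm f}}{(1-\Gamma)M\eta_{\mathrm f}}+D.
$$

By (S3), no update decreases $\mathcal L$. Hence $\mathcal G_{T-1}\le\mathcal G_t\le g_t$ for $t<T$, which proves (2). Substituting the stated learning rates gives (3). $\square$

## S2 Proof of Theorem 2

*Proof.* Inequality (S5) was derived for time-varying rates. Under the stated schedule, its first two terms add up to $\frac\mu2(t+t_0)(\Phi_t-\Phi_{t+1})$. Let $S=\sum_{t=0}^{T-1}g_t$. Summation by parts gives

$$
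S\le\frac\mu2\left\{t_0\Phi_0+\sum_{t=1}^{T-1}\Phi_t-(T-1+t_0)\Phi_T\right\}+D\le\frac{\mu t_0\Phi_0}{2}+\frac S2+D.
$$

The second inequality uses $0\le\mu\Phi_t\le g_t$, from Assumption 4. Thus $S\le\mu t_0\Phi_0+2D$. The theorem follows because $\mathcal G_{T-1}\le\mathcal G_t\le g_t$ for $t<T$. $\square$
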